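# Where can I trust my model? Learning Affordances at the Optimal Rate in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for model-based reinforcement learning usually require a model that is accurate everywhere. An affordance asks for much less: it marks the state-action pairs at which a simple model, the intent, is accurate. Khetarpal et al. (2020) asked how many samples are needed to learn such partial models. We answer this question up to logarithmic factors. Suppose that affordances come from a class of VC dimension $d$ and intents from $N$ candidates. Over $T$ episodes, an agent can match the best plan of any correct partial model with regret $\tilde O(\sqrt{\kappa(d+\log N)T})$, where $\kappa$ is a coverage coefficient of the agent's own models. The agent receives no success labels, and outside the affordance the world may be adversarial and non-Markov. We prove a matching lower bound and characterize the intents that permit efficient learning. We also show that in coverable Markov Decision Processes, a model only needs to be correct along its own plan. Finally, we show that affordances are essential: accuracy on average along the plan can leave learning exponentially hard.

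## 1. Introduction

A person can cook in an unfamiliar kitchen without being able to predict how a dropped plate will shatter. People rely on simple expectations about their actions, and they learn in which situations those expectations hold. Gibson (1977) called these action possibilities *affordances*.

Khetarpal et al. (2020) brought this idea to reinforcement learning (RL). An *intent* describes the outcome that an action should have. An affordance is a set of state-action pairs at which the intent is close to the true dynamics. Together they form a *partial model*. Their bounds treat the affordance as given, and their learning procedure uses a function that reports whether an intent was completed. They leave open the sample complexity of learning partial models, as well as the problem of learning intents.

The underlying question is whether the cost of learning can depend only on the part of the world that the agent tries to model. There are two obstacles. First, one transition from a state that is never seen again does not reveal whether a stochastic intent holds there. Second, one step outside the affordance can send the agent anywhere, so its data need not resemble the states in its plans.

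In this paper, we overcome both obstacles without assuming anything about the world outside the affordance. We first define the *reach* of a family of partial models, which replaces the size of an affordance in large state spaces (Sec. 3). We then give a Bellman equation that plans with many conflicting partial models at once, and bound its value loss (Sec. 4). This leads to our main result, a regret bound in terms of reach and VC dimension (Sec. 5). The same tools remove the usual realizability assumption from model-based RL under coverability (Sec. 6). Finally, we show that the rate is optimal, that small reach is necessary, and that affordances cannot be replaced by average accuracy (Sec. 7).

## 2. Background

We consider $T\ge2$ episodes of $H$ steps. States are arranged in disjoint layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}$, and $\mathcal A$ is the set of actions. We write $x=(s,a)$, $\mathcal X_h=\mathcal S_h\times\mathcal A$ and $\mathcal X=\bigcup_{h\le H}\mathcal X_h$. These sets are finite, but their sizes do not enter our regret bounds.

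Before episode $t$, the agent is shown a *task*. This is a reward function $r_t(x,s')\ge0$ with
$$\sum_{h=1}^H\max_{x\in\mathcal X_h,\,s'}r_t(x,s')\le1.$$
At step $h$ the agent takes a pair $x_h=(s_h,a_h)$ and observes $s_{h+1}\in\mathcal S_{h+1}$. Its return in the episode is $R_t\in[0,1]$.

The tasks and the law of each next state may depend on the entire history. We call any such process a *world*. It is a Markov Decision Process (MDP) if the next state always has a fixed law $P(x_h)$.

We write $\langle p,f\rangle$ for the mean of $f$ under $p$. Laws within total variation distance $\epsilon$ give means within $\epsilon$ to every $[0,1]$-valued function. A class of sets *shatters* a tuple of $k$ points if it realizes all $2^k$ membership patterns on it. Its *VC dimension* is the largest such $k$.

## 3. Affordances

We follow the definitions of Khetarpal et al. (2020), collecting the intents of all actions in a single map.

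**Definition 1** (Partial model): *An intent model $I$ assigns to each $x\in\mathcal X_h$ a distribution $I(x)$ on $\mathcal S_{h+1}$. A partial model is a pair $(C,I)$, where $C\subseteq\mathcal X$ is its affordance. It is $\epsilon$-valid if, whenever the agent takes a pair $x\in C$, the law of the next state given the history is within total variation distance $\epsilon$ of $I(x)$.*

The agent does not know which of its partial models are valid. We ask it to do as well as it could by planning inside any valid one.

**Definition 2** (Plans and regret): *A plan $\pi$ in $C$ assigns to each state $s$ either an action $a$ with $(s,a)\in C$, or the instruction to stop. When next states are drawn from $I$, let $\phi^\pi_I(x)$ be the probability that the plan takes $x$, and let $v_t(\pi,I)$ be its expected reward before stopping. Let $v_t(C,I)$ be the largest value of a plan in $C$, and define*
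$$\mathrm{Reg}(C,I)=\sum_{t=1}^T\big(v_t(C,I)-R_t\big).$$

The comparator may use a different plan for each task. For an $\epsilon$-valid model in an MDP, coupling the transitions shows that $v_t(C,I)$ is within $\epsilon H$ of the true value of the best plan in $C$.

**Definition 3** (Reach): *The reach of a family $\mathcal M$ of partial models is*
$$\kappa_0(\mathcal M)=\sum_{x\in\mathcal X}\ \max_{(C,I)\in\mathcal M}\ \max_{\pi\text{ in }C}\ \phi^\pi_I(x).$$
*More generally, for $\alpha\ge0$, $\kappa_\alpha(\mathcal M)$ is the least total mass of a measure $\mu$ on $\mathcal X$ such that each of these occupancies $\phi$ satisfies $\sum_{x:\phi(x)>\mu(x)}\phi(x)\le\alpha$.*

Reach is the cumulative reachability of Xie et al. (2023), evaluated on the agent's models instead of the world. It can therefore be computed before any interaction.

**Illustration.** If all candidate affordances lie in a set $\mathcal{AF}$, then $\kappa_0\le|\mathcal{AF}|$. Reach can be far smaller than this. If the intents in each layer are bounded pointwise by a measure of mass $k$, then $\kappa_0\le k|\mathcal A|H$, whatever the number of states.

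This covers intents that funnel the agent into mixtures of $k$ fixed outcome distributions. It also covers movement in a unit square with Gaussian noise of scale $\sigma\le1$, where $k=O(\sigma^{-2})$ however finely the square is discretized. What happens on contact with a wall plays no role.

## 4. Value Loss Analysis

We first study how to plan with partial models that disagree. Suppose that the agent has $M$ *advisors*, with positive weights $w_m$ summing to one. After seeing the task, advisor $m$ announces a partial model $(C_m,I_m)$ and a plan in $C_m$. Under $I_m$, this plan has occupancy $\phi_m$ and value $v_m$. Let $\bar v=\sum_mw_mv_m$.

During an episode, the weights will evolve into a vector $u\in(0,\infty)^M$ that we call *wealth*. We measure its drift by
$$D(u)=\sum_m(\sqrt{u_m}-\sqrt{w_m})^2.$$
Fix $\eta>0$. Set $V=0$ on $\mathcal S_{H+1}$, write $z_x(s')=r(x,s')+V(s')$, and define by backward induction
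$$B_u(x)=\max_{\rho}\sum_m\Big[\rho_m\big(\langle I_m(x),z_x\rangle-\epsilon\big)-\frac{2\eta\rho_m^2}{u_m}\Big],\tag{1}$$
$$V(s)=\max_a\ \inf_{u:\,D(u)\le\eta}B_u(s,a).\tag{2}$$
The maximum in (1) is over $\rho\ge0$ with $\sum_m\rho_m\le1$ and $\rho_m=0$ unless $x\in C_m$. Since $\rho=0$ is allowed, $V\ge0$. By induction, $V$ is at most the sum of the maximal rewards of the remaining steps. Hence $V$ and $z_x$ take values in $[0,1]$.

The planner may believe whichever advisors are most optimistic at $x$, but it pays for relying on advisors with little wealth. When all advisors share their intents, the best $\rho$ is proportional to $u$ among those that afford $x$. The penalty is then inversely proportional to $\sum_{m:x\in C_m}u_m$, which acts as the score of an affordance classifier.

**Theorem 1.** *If $\phi_m\le\mu$ for every advisor, where $\mu$ has total mass at most $\kappa$, then*
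$$\bar v-V(s_1)\le\epsilon H+12\eta\kappa.$$

The proof is in Appendix A.1. The loss does not depend on the number of advisors or on how much they disagree.

## 5. Regret Bound

We now need to learn the weights without success labels. To do this, we hold the advisors responsible for the predictions that the planner used.

**Definition 4** (Bet): *A bet at $x$ consists of shares $\rho_m\ge0$, with $\rho_m=0$ unless $x\in C_m$, and test functions $f_m$ from next states to $[0,1]$. Let*
$$q_m=\langle I_m(x),f_m\rangle-\epsilon,\qquad \lambda_m=\eta\rho_m/u_m.$$
*The price of the bet is $\sum_m(\rho_mq_m-2\eta\rho_m^2/u_m)$. When $s'$ is observed, $u_m$ is replaced by $u_m/(1+y_m)$, where*
$$y_m=\begin{cases}\lambda_m\,(q_m-f_m(s'))&\text{if }\lambda_m\le\frac12\text{ and }q_m\ge0,\\0&\text{otherwise.}\end{cases}$$

**Algorithm 1.** Start with uniform weights. In each episode:

1. Collect the advisors' announcements, solve (1)–(2), and set $u=w$.
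2. At each step, take an action that attains the maximum in (2). If $D(u)\le\eta$, place the bet whose shares attain (1) for the current $u$, with all tests equal to $z_x$.
3. At the end of the episode, set the new weights proportional to
$$w_m^{3/4}\,u_m^{1/4}\,(1+\eta v_m/2)^{1/2}.\tag{3}$$

If the return falls short of $V(s_1)$, the advisors collectively lose a matching amount of weight. A valid advisor is unlikely to lose much, because its bets are fair or favorable. The last factor in (3) favors advisors with good plans. Thus, if the agent kept earning less than a valid advisor promises, that advisor's normalized weight would eventually exceed one.

**Theorem 2.** *Let $\mathcal M$ consist of $M$ partial models, with $\kappa\ge\max\{1,\kappa_0(\mathcal M)\}$ and $\delta\in(0,1)$. Run Algorithm 1 with these models and their optimal plans as advisors, and with $\eta=\sqrt{\log(M/\delta)/(\kappa T)}$. In every world, for every $\epsilon$-valid $(C,I)\in\mathcal M$,*
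$$\mathrm{Reg}(C,I)\le\epsilon HT+18\sqrt{\kappa T\log(M/\delta)}$$
*with probability at least $1-\delta$.*

The proof is in Appendix A.2.

In practice, affordances are represented by classifiers, and the number of classifiers grows with the state space. It is not enough to replace the class by a finite approximation. An approximate classifier wrongly includes a few pairs, and the world can steer the agent to exactly those pairs (Sec. 7.3). We instead use advisors that repair their affordances as the interaction unfolds. This gives our main result.

**Theorem 3.** *Let $\mathcal C$ be a class of affordances of VC dimension at most $d$, where $d\ge1$. Let $\mathcal I$ be a set of $N$ intent models, and let $\mathcal M\subseteq\mathcal C\times\mathcal I$. Given $\epsilon,\alpha\ge0$, $\delta\in(0,1)$ and $\kappa\ge\max\{1,\kappa_\alpha(\mathcal M)\}$, there is a deterministic agent such that, in every world and for every $\epsilon$-valid $(C,I)\in\mathcal M$,*
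$$\mathrm{Reg}(C,I)\le(\epsilon H+\alpha)T+c\sqrt{\kappa T\Big(d\log^2(TH)+\log\frac N\delta\Big)}$$
*with probability at least $1-\delta$. Here $c$ is an absolute constant.*

The proof is in Appendix A.3. Every parameter in the bound is known to the agent. The approximation term $\epsilon H$ has the same order as when the affordance is given, and it is not multiplied by $\kappa$. The estimation term depends on the horizon only through $\kappa$ and a logarithm.

For a fixed task in an MDP, the agent follows one Markov policy per episode. Take $\alpha=0$ and $\delta=\beta/2$. A uniformly chosen one of these policies has expected value at least $v(C,I)-\epsilon H-\beta$ after
$$\tilde O\big(\kappa\,(d+\log N)/\beta^2\big)$$
episodes. This is a sample bound of the kind sought by Khetarpal et al. (2020), with the intents learned as well.

## 6. Learning Partial Models in Coverable Worlds

So far, the agent's models had small reach and the world was arbitrary. We now exchange these roles. For an MDP $P$, let
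$$\kappa(P)=\sum_x\max_\pi\phi_P^\pi(x).$$
This is at most $HC_{\rm cov}$, where $C_{\rm cov}$ is the coverability coefficient of Xie et al. (2023). It is small in block MDPs and low-rank MDPs.

**Theorem 4.** *Let $\mathcal M$ be any family of $M\ge2$ partial models, and let $\epsilon\ge0$ and $\kappa\ge1$. There is a randomized agent such that, in every MDP with $\kappa(P)\le\kappa$ and for every $\epsilon$-valid $(C,I)\in\mathcal M$,*
$$\mathbb E\,\mathrm{Reg}(C,I)\le3\epsilon HT+37\sqrt{\kappa T\log M}.$$

The proof is in Appendix A.4. The agent follows the plan of one sampled advisor, and uses bets to spread the risk of that plan among the others.

To see what this says about ordinary model-based RL, fix a task and a finite class of complete models. Give each model the affordance consisting of the pairs that its own optimal policy reaches. If one model is correct at those pairs, then the agent attains that policy's value with regret $O(\sqrt{HC_{\rm cov}T\log M})$. That model may be wrong at all other pairs, and the remaining models may be wrong everywhere.

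## 7. Lower Bounds

The results in this section hold even for MDPs with one fixed task. Their proofs are in Appendix A.5.

### 7.1 The Optimal Rate

**Theorem 5.** *For integers $K\ge2$, $d\ge1$ and $T\ge dK$, there is a family with one intent model, VC dimension $d$ and reach $K+1$ for which every agent has*
$$\mathbb E\,\mathrm{Reg}(C,I)\ge\sqrt{dKT}/32$$
*in some MDP where a member $(C,I)$ is $0$-valid. The same bound holds for a family of $K^d$ complete models that contains the true MDP, where both the family and the MDP have reach $2K$.*

Thus the estimation terms in Theorems 2–4 are optimal in the worst case, up to logarithmic factors. Knowing that the class contains a complete and correct model would not improve the rate.

### 7.2 Intents That Support Learning

For an intent model $I$, let $\kappa_\alpha(I)=\kappa_\alpha(\{(\mathcal X,I)\})$. Assume that each layer after the first has a failure state, to which $I$ assigns probability zero.

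**Theorem 6.** *For every such $I$ and every $\alpha>0$, if $T\le\alpha\kappa_\alpha(I)/(8H^2)$, then there are a task and a class $\mathcal C$ of VC dimension at most one with the following property. Every agent has $\mathbb E\,\mathrm{Reg}(C,I)\ge\alpha T/(4H)$ in some MDP where $(C,I)$ is $0$-valid for a member $C\in\mathcal C$.*

Together with Theorem 3, this gives a characterization for any collection of such intent models. All affordance classes of VC dimension $d$ can be learned to average regret $\beta$ in $\mathrm{poly}(d,H,1/\beta)$ episodes **if and only if** $\kappa_\alpha(I)\le\mathrm{poly}(H,1/\alpha)$.

### 7.3 Learning without a Valid Affordance

One might hope that a model does not need to say where it is correct, provided that its own plan rarely meets an error. This is false.

**Theorem 7.** *For every $H\ge3$ and $\alpha\in(0,1)$, there are a task and a family of $2^H$ partial models, with two actions and reach $2H$, such that the following holds. For every agent there are an MDP with $\kappa(P)\le4H$, a member $(C,I)$ and a plan $\pi$ in $C$ for which:*

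1. *$v(\pi,I)=1$ and $\sum_{x:P(x)\ne I(x)}\phi_I^\pi(x)\le\alpha$, so $\pi$ has true value at least $1-\alpha$;*
2. *with probability at least $1/2$, the agent earns nothing in its first $2^{H-2}$ episodes.*

An arbitrarily rare set of errors therefore makes learning exponentially hard. If a class of small VC dimension contains an affordance that excludes those errors, Theorem 3 makes it polynomial again.

## 8. Related Work

Partial models were studied by Talvitie and Singh (2008). The theory of Khetarpal et al. (2020) has been extended to options and to language models (Khetarpal et al., 2021; 2026), without sample bounds for learning the affordance. Reboul et al. (2026) learn action masks in linear MDPs, where each attempted action reveals an exact validity score. Our agent receives no such feedback.

Lim et al. (2013) study MDPs in which an unknown set of pairs is adversarial, and Jiang (2018) studies simulators that are wrong at a few pairs. Both settings are tabular. The closest framework is that of Appel and Kosoy (2025), whose multivalued models include partial models. They bound regret through a decision-estimation coefficient, which they evaluate for linear bandits and tabular MDPs. We share their idea of treating hypotheses as bettors. Our contribution is the planner (1)–(2) and the resulting optimal rates with function approximation.

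Under coverability, Xie et al. (2023) obtain regret $\tilde O(H\sqrt{C_{\rm cov}T\log|\mathcal F|})$ for a Bellman-complete value class $\mathcal F$. The model-based results of Amortila et al. (2024b) assume that the class contains the true MDP. Amortila et al. (2024a) avoid amplifying approximation error, provided that it is uniformly small. Theorem 4 needs accuracy along only one plan, and Theorem 3 needs no coverability of the world.

Several of our tools are borrowed. Updating only the advisors that make a prediction is the specialists method of Freund et al. (1997). Testing by betting is developed by Shafer and Vovk (2019). Favoring optimistic hypotheses in (3) follows Zhang (2022) and Agarwal and Zhang (2022). The potential in Appendix A.3 is due to Blanchard et al. (2026), building on Goel et al. (2023), and indexing experts by their corrections follows Ben-David et al. (2009). Theorem 5 adapts the bandit lower bound of Auer et al. (2002). Theorem 7 adapts the combination locks of Krishnamurthy et al. (2016) and Sekhari et al. (2021).

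## 9. Discussion and Future Work

We have shown that the statistical cost of learning a partial model is set by its intents and its affordance class, whatever the rest of the world does. The affordance also has a role beyond saving computation: by stating where a model is correct, it can make an exponentially hard learning problem polynomial.

Our results are statistical. Algorithm 1 enumerates its advisors, whose number in Theorem 3 is exponential in $d$. An implementation that uses only a planner and a classification oracle remains open. We also take the rewards, the tolerance $\epsilon$ and a bound on the reach as inputs. Finally, Theorem 4 covers finite families, and we do not know whether its rate extends to VC classes.

## References

- Agarwal, A. and Zhang, T. Model-based RL with optimistic posterior sampling: structural conditions and sample complexity. *NeurIPS*, 2022.
- Amortila, P., Cao, T., and Krishnamurthy, A. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. *COLT*, 2024a.
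- Amortila, P., Foster, D., and Krishnamurthy, A. Scalable online exploration via coverability. *ICML*, 2024b.
- Appel, A. and Kosoy, V. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- Ben-David, S., Pál, D., and Shalev-Shwartz, S. Agnostic online learning. *COLT*, 2009.
- Blanchard, M., Edelman, E., Goel, S., Narayanan, S., and Yu, J. Tight mistake-abstention tradeoffs for sequential prediction under adversarial injections. arXiv:2611.28579, 2026.
- Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- Freund, Y., Schapire, R., Singer, Y., and Warmuth, M. Using and combining predictors that specialize. *STOC*, 1997.
- Gibson, J. The theory of affordances. In *Perceiving, Acting, and Knowing*, 1977.
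- Goel, S., Hanneke, S., Moran, S., and Shetty, A. Adversarial resilience in sequential prediction via abstention. *NeurIPS*, 2023.
- Haussler, D. and Welzl, E. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
- Jiang, N. PAC reinforcement learning with an imperfect model. *AAAI*, 2018.
- Khetarpal, K., Ahmed, Z., Comanici, G., Abel, D., and Precup, D. What can I do here? A theory of affordances in reinforcement learning. *ICML*, 2020.
- Khetarpal, K., Ahmed, Z., Comanici, G., and Precup, D. Temporally abstract partial models. *NeurIPS*, 2021.
- Khetarpal, K., et al. Affordances enable partial world modeling with LLMs. arXiv:2602.10390, 2026.
- Krishnamurthy, A., Agarwal, A., and Langford, J. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.
- Lim, S. H., Xu, H., and Mannor, S. Reinforcement learning in robust Markov decision processes. *NeurIPS*, 2013.
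- Reboul, S., Croissant, L., and Halconruy, H. Confessions of a masked MDP. arXiv:2610.28360, 2026.
- Sekhari, A., Dann, C., Mohri, M., Mansour, Y., and Sridharan, K. Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*, 2021.
- Shafer, G. and Vovk, V. *Game-Theoretic Foundations for Probability and Finance*. Wiley, 2019.
- Talvitie, E. and Singh, S. Simple local models for complex dynamical systems. *NeurIPS*, 2008.
- Xie, T., Foster, D., Bai, Y., Jiang, N., and Kakade, S. The role of coverage in online reinforcement learning. *ICLR*, 2023.
- Zhang, T. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Math. Data Sci.*, 2022.

## A. Appendix: Proofs

### A.1 Proof of the Value Loss Bound

**Lemma 1.** *Let $e_1,\dots,e_M\in[0,b]$ with $\bar e=\sum_mw_me_m>0$, and let $p_m=w_me_m/\bar e$. If $D(u)\le\eta$ and $F=\{m:u_m<w_m/4\}$, then*
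$$\sum_{m\in F}p_m\le\frac{4\eta b}{\bar e},\qquad\sum_{m\notin F}\frac{p_m^2}{u_m}\le\frac{4b}{\bar e}.$$

*Proof.* Each $m\in F$ contributes at least $w_m/4$ to $D(u)$, so $\sum_{m\in F}w_m\le4\eta$. The first claim follows from $p_m\le w_mb/\bar e$. For $m\notin F$, the same inequality gives $p_m/u_m\le4b/\bar e$. Multiplying by $p_m$ and summing gives the second claim. ∎

*Proof of Theorem 1.* Let $\bar\phi=\sum_mw_m\phi_m$ and $q_m(x)=\langle I_m(x),z_x\rangle-\epsilon\le1$. Fix $x=(s,a)$ with $\bar\phi(x)>0$, and fix $u$ with $D(u)\le\eta$. Apply Lemma 1 with $e_m=\phi_m(x)$ and $b=\mu(x)$.

If $p_m>0$ then $x\in C_m$, so $\rho_m=p_m\mathbf 1[m\notin F]$ is feasible in (1). Therefore
$$B_u(x)\ge\sum_mp_mq_m(x)-\frac{4\eta\mu(x)}{\bar\phi(x)}-\frac{8\eta\mu(x)}{\bar\phi(x)}.$$
The right side does not depend on $u$, so it is also a lower bound on $V(s)$. Multiplying by $\bar\phi(x)$ and summing over $x$ gives
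$$\sum_mw_m\sum_{x=(s,a)}\phi_m(x)\big(q_m(x)-V(s)\big)\le12\eta\kappa.$$
For each $m$, the inner sum telescopes along the plan of advisor $m$ under $I_m$. It equals
$$v_m+\mathbb E\,V(s_{\rm last})-V(s_1)-\epsilon\sum_x\phi_m(x),$$
where $s_{\rm last}$ is the state at which the plan stops or the episode ends. This is at least $v_m-V(s_1)-\epsilon H$. Averaging over $m$ completes the proof. ∎

### A.2 Proof of the Regret Bound for Finite Families

We use three lemmas. All of them allow announcements that depend on the past.

**Lemma 2.** *A bet increases $\sum_mu_m$ by at most $\eta\big(\sum_m\rho_mf_m(s')-\mathrm{price}\big)$.*

*Proof.* It suffices to show that
$$\frac1{1+y_m}-1\le\lambda_m\big(f_m(s')-q_m\big)+2\lambda_m^2,$$
and then multiply by $u_m$ and sum. If $\lambda_m\le1/2$ and $q_m\ge0$, then $|y_m|\le\lambda_m\le1/2$, and we use $1/(1+y)\le1-y+2y^2$. Otherwise the left side is zero. The right side is then nonnegative, because either $q_m<0$ or $2\lambda_m>1\ge q_m-f_m(s')$. ∎

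Let $E_m$ be the product of the factors $1+y_m$ over all bets in all episodes.

**Lemma 3.** *Suppose that the weights start uniform and follow (3). Suppose also that the final wealth in each episode $t$ satisfies*
$$\sum_mu_m-1\le\eta(R_t-U_t)+D(u)\tag{4}$$
*for some number $U_t$. Then, for every advisor $m$,*
$$\sum_t(v_{m,t}-R_t)\le\sum_t(\bar v_t-U_t)+\frac{\eta T}4+\frac{4\log M+\log E_m}\eta.$$

*Proof.* Since $2\sum_m\sqrt{w_mu_m}=1+\sum_mu_m-D(u)$, condition (4) gives
$$\sum_m\sqrt{w_mu_m}\le1+\frac\eta2(R_t-U_t).$$
Let $Z_t$ be the normalizing constant in (3). By the Cauchy–Schwarz inequality,
$$Z_t^2\le\Big(\sum_m\sqrt{w_mu_m}\Big)\Big(1+\frac\eta2\bar v_t\Big).$$
Hence $\log Z_t\le\frac\eta4(R_t-U_t+\bar v_t)$.

The product of the ratios $u_m/w_m$ over all episodes is $1/E_m$. The final weight of $m$ is at most one, so
$$0\ge-\log M-\tfrac14\log E_m+\tfrac12\sum_t\log(1+\eta v_{m,t}/2)-\sum_t\log Z_t.$$
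For $v\in[0,1]$ we have $\frac12\log(1+\eta v/2)\ge\eta v/4-\eta^2/16$. Substituting both bounds and multiplying by $4/\eta$ proves the claim. ∎

**Lemma 4.** *Fix an $\epsilon$-valid $(C,I)$ and an advisor $m$. Let $E_m^*$ be the product of $1+y_m$ over the bets at which $x\in C$ and $I_m=I$. Then $\mathbb E\,E_m^*\le1$.*

*Proof.* The quantities $\lambda_m$, $q_m$ and $f_m$ are fixed before $s'$ is drawn. At each of these bets, validity gives $\mathbb E[f_m(s')\mid\text{past}]\ge q_m$. Each factor is therefore positive with conditional mean at most one. ∎

*Proof of Theorem 2.* Consider an episode of Algorithm 1. Let $\tau$ be the first step without a bet, with $\tau=H+1$ if there is none. Wealth does not change from step $\tau$ onward. For $h<\tau$, the price is $B_u(x_h)\ge V(s_h)$, and $\sum_m\rho_mf_m\le z_{x_h}$. Lemma 2 gives
$$\sum_mu_m-1\le\eta\sum_{h<\tau}\big(z_{x_h}(s_{h+1})-V(s_h)\big)\le\eta\big(R_t+V(s_\tau)-V(s_1)\big).$$
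Either $\tau=H+1$ and $V(s_\tau)=0$, or $D(u)>\eta$. In both cases $\eta V(s_\tau)\le D(u)$. Thus (4) holds with $U_t=V(s_1)$.

Whenever all announced occupancies are bounded by a measure of mass $\kappa\ge1$, Lemma 3 and Theorem 1 now give
$$\sum_t(v_{m,t}-R_t)\le\epsilon HT+\frac{49}4\eta\kappa T+\frac{4\log M+\log E_m}\eta.\tag{5}$$
This inequality holds for every advisor on every trajectory.

For the advisor $(C,I)$, we have $E_m=E_m^*$. By Lemma 4 and Markov's inequality, $E_m\le1/\delta$ with probability at least $1-\delta$. Substituting the value of $\eta$ completes the proof. ∎

### A.3 Proof of the Regret Bound for VC Classes

Regret is at most $T$, so we may assume that $d,\kappa\le T$. Let $\mu$ satisfy Definition 3 for the given $\alpha$, enlarged if necessary to have mass exactly $\kappa$. Put $\nu=\mu/\kappa$ and $\theta=4\kappa T$.

For $\mathcal V\subseteq\mathcal C$, let $\sigma_k(\mathcal V)$ be the probability that $\mathcal V$ shatters $k$ independent draws from $\nu$, with $\sigma_0(\mathcal V)=\mathbf 1[\mathcal V\ne\emptyset]$. Define
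$$\Psi(\mathcal V)=\sum_{k=0}^d\theta^k\sigma_k(\mathcal V).$$
For nonempty $\mathcal V$, we have $1\le\Psi(\mathcal V)\le(1+\theta)^d$.

Let $\mathcal V^{+x}$ and $\mathcal V^{-x}$ consist of the members of $\mathcal V$ that contain and omit $x$, respectively. Define
$$\hat C(\mathcal V)=\{x:\Psi(\mathcal V^{-x})\le\tfrac34\Psi(\mathcal V)\},\qquad G(\mathcal V)=\{x:\Psi(\mathcal V^{+x})\le\tfrac34\Psi(\mathcal V)\}.$$

**Lemma 5** (Blanchard et al., 2026). *For nonempty $\mathcal V$, the pairs outside $\hat C(\mathcal V)\cup G(\mathcal V)$ have $\nu$-measure at most $2/\theta$.*

*Proof.* If either $\mathcal V^{+x}$ or $\mathcal V^{-x}$ shatters a tuple, then so does $\mathcal V$. If both do, then $\mathcal V$ also shatters the tuple extended by $x$. Hence
$$\Psi(\mathcal V^{+x})+\Psi(\mathcal V^{-x})\le\Psi(\mathcal V)+g(x),$$
where $g(x)=\sum_{k=0}^d\theta^k\Pr_{Z\sim\nu^k}[\mathcal V\text{ shatters }(Z,x)]$. Since $\sigma_{d+1}=0$, we have $\langle\nu,g\rangle\le\Psi(\mathcal V)/\theta$. At the pairs in question, $g(x)>\Psi(\mathcal V)/2$. Markov's inequality gives the result. ∎

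We also use the $\varepsilon$-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989). It states that for a class of VC dimension at most $d$, a probability measure and $\gamma\in(0,1/2]$, some set of $O((d/\gamma)\log(1/\gamma))$ points meets every member of measure greater than $\gamma$.

Apply it to $\{C'\cap G(\mathcal V):C'\in\mathcal C\}$, with measure $\nu$ and $\gamma=1/(2\kappa T)$. For each $\mathcal V$, fix the resulting list $Y(\mathcal V)$, padded to a common length $K=O(d\kappa T\log T)$.

*Proof of Theorem 3.*

**The advisors.** Let $L=\lceil d\log_{4/3}(1+\theta)\rceil$. An advisor consists of an intent model in $\mathcal I$ and a *script* of at most $L$ instructions. It maintains a class $\mathcal V$, initially $\mathcal C$. Instructions have two forms, and those scheduled for the same moment are executed in list order.

- *Add $(t,i)$:* before episode $t$, replace $\mathcal V$ by $\mathcal V^{+x}$, where $x$ is the $i$-th point of $Y(\mathcal V)$.
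- *Remove $(t,h)$:* after episode $t$, replace $\mathcal V$ by $\mathcal V^{-x}$, where $x$ is the pair taken at step $h$ of that episode.

In episode $t$, the advisor announces the empty affordance if its script has a removal after that episode. Otherwise it announces $\hat C(\mathcal V)$. It proposes the best plan in the announced set whose occupancy is at most $\mu$. Such a plan exists, since it may stop immediately.

There are $M\le N(1+T(H+K))^L$ advisors, so
$$\log M\le\log N+O(d\log^2(TH)).$$
Each announcement depends only on the past and the current task. We run Algorithm 1 with $\eta=\sqrt{\log(M/\delta)/(\kappa T)}$, and (5) applies.

Fix an $\epsilon$-valid $(C,I)\in\mathcal M$. By Lemma 4, Markov's inequality and a union bound, with probability at least $1-\delta$ we have $E_m^*\le M/\delta$ for *all* advisors. We may therefore choose an advisor after seeing the trajectory.

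**An advisor chosen in hindsight.** Use the intents $I$, and build a script from the realized trajectory as follows.

- Before each episode, as long as $Y(\mathcal V)$ contains a point of $C\cap G(\mathcal V)$, add such a point.
- After each episode, if some pair taken in it lies in $\hat C(\mathcal V)\setminus C$, remove one such pair.

Each instruction keeps $C$ in $\mathcal V$ and multiplies $\Psi(\mathcal V)$ by at most $3/4$. There are thus at most $L$ instructions, so this script belongs to some advisor $m$.

In an episode followed by a removal, this advisor holds no shares. In any other episode, every visited pair in its affordance lies in $C$. Hence $E_m=E_m^*$.

**Its value.** At the start of each episode, $Y(\mathcal V)$ misses $C\cap G(\mathcal V)$, so this set has $\nu$-measure at most $\gamma$. Lemma 5 then gives
$$\mu\big(C\setminus\hat C(\mathcal V)\big)\le\kappa(\gamma+2/\theta)=1/T.$$
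Take an optimal plan in $C$, with occupancy $\phi$ under $I$. Make it stop before any pair $x$ with $\phi(x)>\mu(x)$ or $x\notin\hat C(\mathcal V)$. The new plan lies in $\hat C(\mathcal V)$ and has occupancy at most $\mu$.

The original plan meets one of the excluded pairs with probability at most $\alpha+1/T$. Therefore $v_{m,t}\ge v_t(C,I)-\alpha-1/T$ in all but at most $L$ episodes. Combining this with (5) gives
$$\mathrm{Reg}(C,I)\le(\epsilon H+\alpha)T+L+1+18\sqrt{\kappa T\log(M/\delta)}.$$
Finally, $L=O(d\log T)=O(\sqrt{dT}\log T)$, which proves the theorem. ∎

### A.4 Proof of the Bound for Coverable Worlds

*Proof of Theorem 4.* The advisors are the members of $\mathcal M$. Let $\pi_m$ be a plan that is optimal from every state in model $m$, and let $V_m$ be its value function under $I_m$. At a given pair $x$, write $z_m=r(x,\cdot)+V_m$, which takes values in $[0,1]$. If $\pi_m$ takes $x$ at $s$, then $V_m(s)=\langle I_m(x),z_m\rangle$. If it stops at $s$, then $V_m(s)=0$.

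**The agent.** Weights start uniform and follow (3). In each episode, set $u=w$, draw $j\sim w$ and follow $\pi_j$, acting arbitrarily once it stops. While the plan is running and $D(u)\le\eta$, place a bet of maximal price subject to
$$\sum_m\rho_m\le3,\qquad\sum_m\rho_mf_m\le1+z_j\ \text{ pointwise}.$$
A maximizer exists by compactness. Write its price at step $h$ as $1+b_h$, and let $\tau\le H+1$ be the first step without a bet.

By Lemma 2, step $h<\tau$ increases total wealth by at most $\eta(z_j(s_{h+1})-b_h)$. Summing gives
$$\sum_mu_m-1\le\eta\big(R_t+V_j(s_\tau)-U_t\big),\qquad U_t=v_j-\sum_{h<\tau}\big(V_j(s_h)-b_h\big).$$
Either $V_j(s_\tau)=0$ or $D(u)>\eta$, so (4) holds.

**A bet with a good price.** Condition on the past episodes and the task. Let $e_m(x)$ be the probability, given $j=m$, that a bet is placed at $x$. Then
$$e_m(x)\le\mu(x):=\max_\pi\phi_P^\pi(x),$$
and $e_m(x)=0$ unless $x\in C_m$.

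Fix $x$ with $\bar e(x)=\sum_mw_me_m(x)>0$. Take $p_m$ and $F$ from Lemma 1, where $F$ is determined by the wealth at the time of the bet. Put $\bar z=\sum_mp_mz_m$ and $\bar I=\sum_mp_mI_m(x)$. Consider
$$\rho_m=3p_m\mathbf 1[m\notin F],\qquad f_m=\tfrac13(1+z_j+z_m-\bar z).$$
This bet is feasible, because $f_m\in[0,1]$ and $\sum_m3p_mf_m=1+z_j$.

By Lemma 1, omitting $F$ lowers the linear part of the price by at most $12\eta\mu(x)/\bar e(x)$. The quadratic penalty is at most $72\eta\mu(x)/\bar e(x)$. The agent's bet has at least the price of this one. So whenever it bets at $x_h=x$,
$$V_j(s_h)-b_h\le g_j(x)+3\epsilon+\frac{84\eta\mu(x)}{\bar e(x)},$$
where
$$g_j(x)=\langle I_j(x),z_j\rangle-\sum_mp_m\langle I_m(x),z_m\rangle-\langle\bar I,z_j-\bar z\rangle.$$

**Conclusion.** The probability of drawing $j$ and betting at $x$ is $\bar e(x)p_j$. Moreover, $\sum_jp_jg_j(x)=0$ and $\sum_x\bar e(x)\le H$. Since $\mathbb E\,v_j=\bar v_t$, we obtain
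$$\mathbb E[\bar v_t-U_t]\le3\epsilon H+84\eta\kappa.$$
For a valid advisor, $\mathbb E\log E_m\le0$ by Lemma 4 and Jensen's inequality. Lemma 3 therefore bounds the expected regret by
$$3\epsilon HT+84.25\,\eta\kappa T+\frac{4\log M}\eta.$$
Choosing $\eta=\frac15\sqrt{\log M/(\kappa T)}$ completes the proof. ∎

### A.5 Proofs of the Lower Bounds

*Proof of Theorem 5.* Take $H=2$, $\mathcal A=[K]$, $\mathcal S_2=[d]$ and $\mathcal S_3=\{\text{win},\text{lose}\}$, with reward one for entering win. Every action at $s_1$ leads to a uniform state. Let $\Delta=\frac18\sqrt{dK/T}$. In the MDP $P_\sigma$, for $\sigma\in[K]^d$, the pair $(i,a)$ wins with probability $\frac12+\Delta\mathbf 1[a=\sigma_i]$.

The intents are correct at $s_1$ and predict a winning probability of $\frac12+\Delta$ at every $(i,a)$. Let
$$C_\sigma=\{(s_1,1)\}\cup\{(i,\sigma_i):i\in[d]\}.$$
This family has VC dimension $d$ and reach $K+1$. In $P_\sigma$, the model $(C_\sigma,I)$ is $0$-valid and has value $\frac12+\Delta$.

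Fix an episode $t$, a state $i$ and the other coordinates of $\sigma$. Consider the reference MDP in which all actions at $i$ win with probability $\frac12$. Let $n_a$ be the expected number of visits to $(i,a)$ before episode $t$ in this MDP, so that $\sum_an_a\le T/d$. The KL divergence from the reference history to the history under $\sigma_i=a$ is
$$-\frac{n_a}2\log(1-4\Delta^2)\le4\Delta^2n_a.$$
By Pinsker's inequality, for uniform $\sigma_i$, the probability of choosing $\sigma_i$ on arriving at $i$ in episode $t$ is at most
$$\frac1K+\frac1K\sum_a\sqrt{2\Delta^2n_a}\le\frac12+\sqrt{\frac{2\Delta^2T}{dK}}<\frac34.$$
The expected regret, averaged over $\sigma$, is thus at least $\Delta T/4=\sqrt{dKT}/32$. For the second claim, use the complete models $(\mathcal X,P_\sigma)$, which have the same value. ∎

*Proof of Theorem 6.* Let $K=\lceil\kappa_\alpha(I)/(2H)\rceil$. We choose occupancies $\phi_1,\dots,\phi_K$ under $I$ one at a time.

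Given the first $k<K$, the measure $\mu=2\max_{i\le k}\phi_i$, taken to be zero when $k=0$, has mass at most $2Hk<\kappa_\alpha(I)$. Hence some occupancy $\phi_{k+1}$ puts mass greater than $\alpha$ on $\{\phi_{k+1}>\mu\}$. Including it raises $\sum_x\max_i\phi_i(x)$ by at least $\alpha/2$. After $K$ steps, some layer $h$ therefore satisfies
$$\sum_{x\in\mathcal X_h}\max_i\phi_i(x)\ge\frac{K\alpha}{2H}.$$
Partition $\mathcal X_h$ into sets $G_i$ according to a maximizing index, and let $C_i=\mathcal X_1\cup\dots\cup\mathcal X_{h-1}\cup G_i$. The sets $G_i$ are disjoint, so this class has VC dimension at most one.

The task pays one if the transition at step $h$ avoids the failure state. Then $v(C_i,I)\ge\phi_i(G_i)$, whose average over $i$ is at least $\alpha/(2H)$.

Let MDP $i$ follow $I$ on $C_i$ and lead to failure elsewhere. Until the agent takes a pair in $G_i$, its experience is the same as in the MDP where all steps from $h$ onward fail. There it takes at most $T$ pairs of $\mathcal X_h$. For uniform $i$, the probability of ever receiving a reward is thus at most $T/K\le\alpha/(4H)$. The expected regret, averaged over $i$, is at least $\alpha T/(2H)-\alpha T/(4H)$. ∎

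*Proof of Theorem 7.* Let $T=2^{H-2}$, $b=4HT^2$ and $n=\lceil Hb/\alpha\rceil$. Layers $2,\dots,H$ have $n$ states each, and the last layer is $\{\text{win},\text{lose}\}$. The task pays one for entering win.

The intents predict a uniform next state before step $H$, and win at step $H$. For $\sigma\in\{0,1\}^H$, the affordance $C_\sigma$ allows the action $\sigma_h$ at every state of layer $h$. This family has reach $2H$.

An MDP is specified by $\sigma$ and by a set of $b$ *traps* in each of the layers $2,\dots,H$. It follows the intents when $\sigma_h$ is taken at a state that is not a trap. Every other pair leads to a uniform trap in the next layer, or to lose at step $H$.

Under any plan, the state distribution in a middle layer is bounded by the sum of the uniform distributions on the layer and on its traps. Hence $\kappa(P)\le4H$. The plan that plays $\sigma$ has intended value one, and its intended occupancy of traps is at most $Hb/n\le\alpha$. This proves the first claim.

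For the second claim, draw $\sigma$ uniformly. In each middle layer, assign states to the indices $1,\dots,n$ by a uniform permutation, and let the first $b$ indices be the traps. A visit to that layer draws an index uniformly from $[n]$ or from $[b]$. If the index is new, then the state shown is uniform among those not yet shown.

Now consider a reference process that always shows a uniform unseen state and always ends in lose. It is independent of $\sigma$. Along its action sequences, draw indices by the rule of the MDP. Revealing the permutations only as needed couples this process with the real interaction, until an index repeats within a layer or an episode plays $\sigma$.

These two events have probability at most $HT^2/b=1/4$ and $T2^{-H}=1/4$, respectively. If neither occurs, the agent earns nothing. This happens with probability at least $1/2$ for the random MDP, and hence for some fixed MDP. ∎
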